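\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The Minimax Price of Interpolation for\\Gaussian Mixture Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $d$-dimensional Gaussian mixture with flipped labels, every linear classifier that interpolates $n$ samples has excess zero-one risk of order at least $n/d$. This bound, due to Buna, Liu and Rebeschini, no longer separates interpolation from early-stopped gradient descent (GD) once $d$ is large. We determine how far it can be improved for learners that do not know the eigenvectors of the covariance. For every spectrum, $d$ can be replaced by an explicit effective dimension, and an algorithm matches the new bound up to constant factors in the risk and the sample size. For spectra with fast and continuous decay and $m$ extra unlabelled samples, the price of interpolation is $n/\min\{d,n+m\}$. Without unlabelled data, no interpolating learner is consistent for these spectra, in any dimension, even if it is told the Bayes classifier. We then compute the exact limit of the minimax risk of interpolation. Exponential spectra are least favourable, and early-stopped GD followed by one weighted quadratic program attains the limit to any accuracy.
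\end{abstract}

\section{Introduction}

An overparameterised linear model can fit noisy training labels in many ways, and the fits can have very different test errors. Much is known about the particular fit to which gradient descent (GD) converges. In this work we ask how well \emph{any} learning algorithm can generalise if it has to fit every label.

In least-squares regression, the minimum-norm interpolator is consistent only if the covariance spectrum has a long, flat tail \cite{bllt}. For arbitrary interpolators, the known lower bound is of order $n/d$ \cite{muthukumar,ghosh}, and knowledge of the covariance can be used to improve on the minimum-norm solution \cite{oravkin}. Classification leaves the learner more freedom, because only the signs of the fitted values are prescribed. Even the span of the training points contains an $n$-dimensional cone of interpolators.

We work in the model of Buna, Liu and Rebeschini \cite{blr}. A latent label $\tilde Y$ is uniform on $\{\pm1\}$, and
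\begin{equation}\label{eq:model}
X=\tilde Y\mu+\mathcal N(0,\Sigma)\in\R^d,\qquad Y=\begin{cases}-\tilde Y&\text{with probability }p,\\ \tilde Y&\text{otherwise,}\end{cases}
\end{equation}
where $\Sigma\succ0$, $p\in[0,1/2)$, and the noise, the flip and $\tilde Y$ are independent. They prove that early-stopped GD on the logistic loss is minimax-optimal for fast and continuously decaying (FCD) spectra. They also prove that all linear interpolators have excess risk $\gtrsim n/d$ \cite[Theorem 4]{blr}, and conclude that early stopping is necessary under mild overparameterisation, such as $d\asymp n\log n$.

For large $d$, good interpolators do exist, so no bound over the whole set of interpolators can extend this conclusion. We show that a learner cannot find them. To change one fitted value at little cost, it needs a direction in which that sample is large and the population is small. Identifying such directions requires information about $\Sigma$, and under fast decay each sample supplies only a bounded number of useful dimensions.

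\subsection{Main Contributions}

The learner receives $n$ labelled and $m\ge0$ unlabelled samples, and we write $M=n+m$. The setting of \cite{blr} is $m=0$.

\begin{itemize}
\item (Upper bound) We define an effective dimension $D(k)\le d$ from the spectrum. Any classifier can be turned into an interpolator, and for early-stopped GD this adds $O(n/D(cM))$ to the risk bound (Theorems~\ref{thm:upper} and~\ref{thm:rates}).
\item (Lower bound) Every interpolating learner that does not know the eigenvectors of $\Sigma$ has excess risk $\gtrsim n/D(2M)$ (Theorem~\ref{thm:lower}). There is no restriction on computation, and the learner may know $\mu$, the Bayes classifier and all the eigenvalues.
\item For FCD spectra both bounds equal $n/\min\{d,M\}$ up to constants (Theorem~\ref{thm:rates}). When $m=0$, interpolation is therefore inconsistent for every $d\ge n$. See Table~\ref{tab:summary}.
\item (Exact constant) When $d\ge M$ and $n/M$ has a positive limit, we find the limit $\ee_\sharp$ of the minimax risk of interpolation (Theorem~\ref{thm:exact}). It does not depend on $d$. For unit signal-to-noise ratio, $p=0.1$ and $m=0$, it is about $29.7\%$, whereas early stopping approaches the Bayes risk of $22.7\%$.
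\end{itemize}

\begin{table}[t]
\centering
\caption{Excess zero-one risk for $d\ge n$, with $p$ and the signal-to-noise ratio fixed. The fourth row applies as long as it is at least of the order of the first.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
& $\lambda_i\asymp i^{-2a}$, $a>\frac12$ & $\lambda_i\asymp e^{-bi}$, $b>0$\\
\midrule
Early-stopped GD \cite{blr} & $n^{-2a/(2a+1)}$ & $\log n/n$\\
All interpolators \cite{blr} & $\gtrsim n/d$ & $\gtrsim n/d$\\
\midrule
Best interpolating learner, $m=0$ & $\asymp1$ & $\to\ee_\sharp-\ee(w^*)>0$\\
Best interpolating learner, general $m$ & $\asymp n/\min\{d,M\}$ & $\asymp n/\min\{d,M\}$\\
$\min\{d,M\}$ needed to match early stopping & $n^{(4a+1)/(2a+1)}$ & $n^2/\log n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The closest results are \cite[Theorem 4]{blr} and its predecessor for Gaussian logistic regression \cite[Theorem 4.2]{wu}. Both concern all interpolators and are useful only for moderate $d/n$. The authors of \cite{wu} conjecture a constant lower bound for the max-margin classifier in their model, especially under fast decay. The max-margin classifier is analysed in \cite{chatterji,mrsy}, among many other works, and \cite{chen} describes the set of interpolators for isotropic data with $d\asymp n$. Our lower bounds cover all learners and do not deteriorate with $d$.

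The quantity $D$ is a clipped form of the effective rank $R_k$ of \cite{bllt}. Using a random rotation to confine a learner to the span of its data is a classical idea \cite{ng,warmuth}, and predictors in this span are studied for a stylised spiked model in \cite{ranade}. Our upper bound subtracts a multiple of the identity from the Gram matrix, as does ridge regression with a negative penalty \cite{tsigler}.

The exact result borrows two further ideas. One is the role of triangular matrices in minimax covariance estimation, due to James and Stein \cite{james}. The other is to evaluate a random convex program by running message passing on it \cite{bayati}, here in the form developed for Haar matrices \cite{rangan,takeuchi}.

\paragraph{Notation:} The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\|w\|_\Sigma^2=w^\top\Sigma w$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We write $x_\pm=\max\{\pm x,0\}$, and $\phi,\Phi$ for the standard normal density and distribution function. Vector inequalities are entrywise. The positive constants $c,C$ may change between lines and never depend on $n,m,d$. The same holds for the constants in $\lesssim,\gtrsim,\asymp$. The symbols $O_P,o_P$ refer to $n\to\infty$.

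\section{Problem Setup}

Assume $d\ge n$ throughout. The Bayes direction is $w^*=\Sigma^{-1}\mu$, and the signal-to-noise ratio is $s=\|w^*\|_\Sigma>0$. If $\theta(w)$ is the angle between $w$ and $w^*$ in the $\Sigma$-inner product, the zero-one risk of $w\ne0$ is
\begin{equation}\label{eq:risk}
\ee(w)=p+(1-2p)\,\Phi(-s\cos\theta(w)).
\end{equation}
For fixed $s$ and $p$, the excess risk is thus of order $1-\cos\theta(w)$.

\paragraph{Interpolating learners:} Draw $(X_i,Y_i)_{i\le M}$ independently from \eqref{eq:model}. A \emph{learner} is a measurable, possibly randomised, map from $(X_i)_{i\le M}$ and $(Y_i)_{i\le n}$ to a vector $\hat w\in\R^d$. It is \emph{interpolating} if almost surely $Y_iX_i^\top\hat w>0$ for all $i\le n$. Let $\bX\in\R^{M\times d}$ have rows $Y_iX_i^\top$. Then
\begin{equation}\label{eq:design}
\bX=\chi\mu^\top+Z\Sigma^{1/2},\qquad \chi_i=Y_i\tilde Y_i,
\end{equation}
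where $Z$ is a standard Gaussian matrix independent of all labels. We describe our algorithms in terms of $\bX$. Their outputs do not change when a row $i>n$ changes sign, so they do not use the missing labels. Our lower bounds remain valid if all $Y_i$ and $\tilde Y_i$ are revealed.

\paragraph{Effective dimension:} For an integer $1\le k\le d$, clip the spectrum at its $k$-th eigenvalue and set
\begin{equation}\label{eq:D}
S_1(k)=\sum_{i=1}^d\min\{\lambda_i,\lambda_k\},\qquad S_2(k)=\sum_{i=1}^d\min\{\lambda_i,\lambda_k\}^2,\qquad D(k)=\frac{S_1(k)^2}{S_2(k)}.
\end{equation}
For real $x>0$, put $D(x)=D(\min\{\lceil x\rceil,d\})$. The inequalities $S_2\le\lambda_kS_1$ and $S_1\ge k\lambda_k$, together with Cauchy--Schwarz, give $k\le D(k)\le d$. Also $D$ is nondecreasing: as a function of the clipping level $\eta$, the ratio in \eqref{eq:D} has a derivative with the sign of $S_2-\eta S_1\le0$.

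\paragraph{Early stopping:} Fix $s,p$ and $B$, and let $\mathcal P$ be the class of instances with $\|w^*\|\le B$ and $\tr\Sigma\le B$. Let $w_\tau$ be the iterate of logistic GD on the labelled samples, stopped when its norm first reaches $4\|w^*\|$, as in \cite{blr}. We use the following from \cite[Lemmas 1, 3, 9 and the proof of Theorem 1]{blr}. There is $\rho^*\in(0,2]$, depending only on $s$ and $p$, such that uniformly over $\mathcal P$,
\begin{equation}\label{eq:gd}
\|w_\tau\|\le4B+1,\qquad \|w_\tau-\rho^*w^*\|_\Sigma^2=O_P(\Psi_n),\qquad
\Psi_n=\inf_{\eta>0}\Big\{\eta+\frac1n\sum_i\frac{\lambda_i}{\lambda_i+\eta}\Big\}+\frac{\log\log n}{n}.
\end{equation}
Always $\Psi_n\lesssim n^{-1/2}$, and for the spectra of Table~\ref{tab:summary} it has the order shown in the first row. Learners built from $w_\tau$ use $\|w^*\|$. Our lower bounds allow the learner to know all of $w^*$.

\section{Minimax Rates of Interpolation}

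We first construct an interpolating learner, then prove a lower bound for all of them, and finally compare the two bounds.

\subsection{Upper Bound for Interpolating Learners}

The first result corrects an arbitrary classifier $w_0$, which may depend on the data.

\begin{theorem}[Upper bound]\label{thm:upper}
There are $c,C>0$, depending only on $s$, and an algorithm that solves one convex quadratic program built from the data and the eigenvalues of $\Sigma$, with the following property. With probability at least $1-Ce^{-cn}$, for every input $w_0\in\R^d$ it returns $w$ with $\min_{i\le n}Y_iX_i^\top w\ge1$ and
\[
\|w-w_0\|_\Sigma^2\le\frac{C}{D(cM)}\sum_{i=1}^n(1-Y_iX_i^\top w_0)_+^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The algorithm minimises an observable substitute for the unknown norm $\|w-w_0\|_\Sigma$. If $D(cM)\lesssim M$, the empirical norm on a fixed subspace is good enough. Otherwise the Gram matrix has a large diagonal, which describes the training points but not the population, and we subtract it.

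\subsection{Statistical Lower Bound}

Given an instance $(\mu,\Sigma)$, let $O$ be uniformly distributed among the orthogonal matrices that fix $\mu$ and $w^*$. The instance $(\mu,O\Sigma O^\top)$ has the same mean, Bayes direction and spectrum, so a learner for it may depend on all three. Let $z_i=Y_iX_i^\top w^*/s$ be the normalised Bayes margins, and let $H=\sum_{i\le n}(z_i)_-^2$.

\begin{theorem}[Lower bound]\label{thm:lower}
There are universal $c,C>0$ such that the following holds for every $(\mu,\Sigma,p)$ and every interpolating learner. On the instance $(\mu,O\Sigma O^\top)$, with probability at least $1-Ce^{-cn}$ over $O$, the data and the learner,
\begin{equation}\label{eq:lower}
\ee(\hat w)\ge p+(1-2p)\,\Phi\bigg(-\frac{s}{\sqrt{1+cH/D(2M)}}\bigg).
\end{equation}
In particular, if $s\asymp1$, then $\ee(\hat w)-\ee(w^*)\gtrsim(1-2p)\,n/D(2M)$ with probability at least $1-Ce^{-\Omega(n)}$.
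\end{theorem}

The proof is in Appendix~\ref{app:lower}. For a rotation-equivariant learner, $O$ has no effect, and the bound holds on every fixed instance. This includes the max-margin classifier.

A strong signal does not remove the obstruction. Since $\mathbb P(z_i\le-s)\ge p/2$, a Chernoff bound gives $H\ge pns^2/4$ with probability at least $1-e^{-pn/16}$. The risk is then at least $p+(1-2p)\Phi(-C\sqrt{D(2M)/(pn)})$, however large $s$ is.

\begin{remark}[Approximate interpolation]\label{rem:approx}
If the learner only guarantees training error at most $\ee(w^*)-\eps$, then \eqref{eq:lower} holds with $H$ replaced by $\eps^3n/8$, with probability at least $1-Ce^{-c\eps^2n}$.
\end{remark}

\subsection{Matching Rates for Fast and Continuously Decaying Spectra}

As in \cite{blr}, a spectrum is FCD if there are constants $K,\eta_0$ with
\begin{equation}\label{eq:fcd}
\sum_{i:\lambda_i<\eta}\lambda_i\le K\eta\,|\{i:\lambda_i\ge\eta\}|\qquad\text{for all }0<\eta\le\eta_0.\tag{FCD}
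\end{equation}

\begin{theorem}[Minimax rate of interpolation]\label{thm:rates}
Consider all instances in $\mathcal P$ with a given spectrum, and assume there is at least one.
\begin{itemize}
\item[(i)] Every interpolating learner has excess risk $\gtrsim n/D(2M)$ on one of them, with probability at least $1-Ce^{-cn}$.
\item[(ii)] Some interpolating learner has excess risk $O_P(\Psi_n+n/D(cM))$ uniformly over them.
\item[(iii)] Under \eqref{eq:fcd}, $D(2M)\asymp D(cM)\asymp\min\{d,M\}$ for large $n$. The minimax rate of interpolation is then $n/\min\{d,M\}$ whenever this is $\gtrsim\Psi_n$, and the rate $\Psi_n$ is attainable if and only if $\min\{d,M\}\gtrsim n/\Psi_n$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:rates}. For FCD spectra, the $n/d$ term of \cite{blr} is thus the true price of interpolation only when the learner has $\Omega(d)$ samples in total.

The bounds also match for other spectra. If $\lambda_i\asymp1/(i\log^2(i+1))$, $d\ge n^2$ and $m=0$, then $S_1(k)\asymp1/\log n$ and $S_2(k)\asymp1/(n\log^4n)$ for $k\asymp n$. Consistent interpolation is now possible, and its minimax rate is $1/\log^2n$.

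\section{Exact Minimax Risk of Interpolation}\label{sec:exact}

Fix $s$ and $p$, suppose that $n/M\to\alpha\in(0,1]$, and let $d\ge M$ be arbitrary. For $\sigma\ge0$, put $\varsigma=\sqrt{1+\sigma^2}$ and
\[
\gamma=\alpha\big[p+(1-2p)\Phi(-s/\varsigma)\big],\qquad
\xi=\gamma-\frac{\alpha(1-2p)\,s\varsigma\,\phi(s/\varsigma)}{1+s^2}.
\]
Define $\kappa>0$ and $V$ by
\[
\int_0^1\frac{x^2}{x^2+\kappa}\,dx=\gamma,\qquad V=\int_0^1\Big(\frac{x^2}{x^2+\kappa}-\gamma\Big)^2dx .
\]
Then $0<V<\gamma(1-\gamma)$. Let $\sigma>0$ solve
\begin{equation}\label{eq:fixed}
(1+s^2)\,\xi(1-\xi)=\sigma^2\gamma(1-\gamma)\Big(\frac{\gamma(1-\gamma)}{V}-1\Big).
\end{equation}
A solution exists by continuity: at $\sigma=0$ we have $\xi=\alpha\E(z_1)_-^2/\E z_1^2\in(0,1)$, while $\xi\to-\infty$ as $\sigma\to\infty$. Every solution has $\xi\in(0,1)$. Set
\begin{equation}\label{eq:T}
T=(1+s^2)\,\frac{\xi}{1-\xi}\cdot\frac{1-\gamma}{\kappa\gamma}>0,\qquad
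\ee_\sharp=p+(1-2p)\,\Phi\Big(-\frac{s}{\sqrt{1+T}}\Big).
\end{equation}

\begin{theorem}[Exact minimax risk]\label{thm:exact}\leavevmode
\begin{itemize}
\item[(i)] For every $\delta>0$, there is an interpolating learner, consisting of early-stopped GD and one quadratic program, such that $\ee(\hat w)\le\ee_\sharp+\delta$ with probability tending to one, uniformly over $\mathcal P$.
\item[(ii)] For every $b>0$, there are priors on instances with signal-to-noise ratio $s$, $w^*=se_1$ and $\lambda_i=(1+o(1))e^{-b(i-1)}$ uniformly in $i$, under which every interpolating learner satisfies $\ee(\hat w)\ge\ee_\sharp-o_P(1)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. For $B$ large enough, $\ee_\sharp$ is therefore the limiting minimax risk of interpolation both over $\mathcal P$ and over its members with exponential spectrum. Both parts hold for any solution of \eqref{eq:fixed}, so all solutions give the same $T$. For $s=1$ and $m=0$, solving \eqref{eq:fixed} numerically gives $T\approx0.27$ and $\ee_\sharp\approx0.188$ at $p=0$, and $T\approx1.12$ and $\ee_\sharp\approx0.297$ at $p=0.1$. The Bayes risks are $0.159$ and $0.227$.

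\begin{remark}[Three samples per dimension]
Let $\alpha\to0$. The condition $\xi>0$ keeps $\sigma$ bounded, and $\kappa\gamma\to1/3$ and $\gamma^2/V\to5/4$. So \eqref{eq:fixed} gives $\sigma^2=O(\alpha)$ and $T\sim3\alpha\,\E(z_1)_-^2$. For comparison, when $d\gg n$ the best of all interpolators has $\tan^2\theta\sim(n/d)\,\E(z_1)_-^2$, since all singular values of an $n\times(d-1)$ Gaussian matrix are $\sim\sqrt d$. Thus $M$ samples are worth $M/3$ dimensions with known covariance.
\end{remark}

\subsection{New Proof Techniques}

\paragraph{Hiding the triangular factor:} Write the whitened design matrix as $QR$, with $Q$ orthogonal and $R$ upper triangular. We add to each coordinate of $X$ a tiny random combination of earlier coordinates. This barely changes an exponential spectrum, and it leaves $Q$ observable. However, it makes all of $R$ outside a band of width $\log^2M$ nearly independent of the data.

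\paragraph{Pricing the fitted values:} The learner can then choose the fitted values $\sum_jc_jq_j$, but the whitened weights arise from back substitution with entries of $R$ that it cannot see. A martingale argument shows that their squared norm is close to $\sum_jMc_j^2/(M-j)^2$, whatever the learner does. The minimax problem thereby becomes a quadratic program with a Haar matrix, whose limiting value is $T$. The optimal learner solves this program.

\section{Conclusion}

The dimension in the interpolation bound of \cite{blr} can be replaced by $D(2M)$ for every learner that does not know the eigenvectors, and this is sharp up to constants in the risk and in the argument of $D$. For FCD spectra without unlabelled data, consistency requires giving up interpolation in every dimension. For exponential spectra we obtained the exact limit. For polynomial spectra our results place the minimax risk above the Bayes risk by a constant and asymptotically at most $\ee_\sharp$; we have not determined its exact value.

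\appendix

\section{Gaussian Matrix Properties}

We may assume that $n$ exceeds any fixed constant, by enlarging $C$ in the probability bounds. Let $Z$ be a standard Gaussian matrix with $M$ rows, and let $A$ be fixed. Gordon's inequalities \cite{gordon} and Gaussian concentration give, with probability at least $1-2e^{-t^2/2}$, for all unit vectors $a$,
\begin{equation}\label{eq:gordon}
\sqrt{\|A\|_F^2-\|A\|^2}-\|A\|(\sqrt M+t)\le\|AZ^\top a\|\le\|A\|_F+\|A\|(\sqrt M+t).
\end{equation}
If $a$ is restricted to $a\ge0$, the lower bound holds with $\sqrt{M/2}$ in place of $\sqrt M$. For $A\succeq0$, Bernstein's inequality and a net \cite{vershynin} give, with probability at least $1-2e^{-M}$,
\begin{equation}\label{eq:bernstein}
\|ZAZ^\top-(\tr A)I\|\le C(\sqrt M\|A\|_F+M\|A\|).
\end{equation}

\begin{lemma}[Shifted Gaussian matrices]\label{lem:shift}
Let $W=\chi\nu^\top+Z\in\R^{M\times k}$, where $\chi\in\{\pm1\}^M$ and $\|\nu\|\le s$. Each statement below holds with probability at least $1-Ce^{-cM}$, simultaneously for all such $\nu$.
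\begin{itemize}
\item[(i)] If $k\le(1-\eps)M$, the singular values of $W$ lie in $[c\sqrt M,C\sqrt M]$. The constants depend on $s$ and $\eps$.
\item[(ii)] If $k\le c_0M$, every $\beta\ge0$ has distance at least $c\|\beta\|$ from the column space of $W$. The constants, including $c_0\in(0,1/2)$, depend only on $s$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), $\|W\|\le s\sqrt M+\|Z\|$. Projecting the columns onto $\chi^\perp$ leaves an $(M-1)\times k$ standard Gaussian matrix. Now apply \eqref{eq:gordon}.

For (ii), let $v$ be a unit vector. Then $\|(Wv)_-\|\ge\|(s\mathbf 1+Zv)_-\|$. The right side is $1$-Lipschitz in $Z$ and has mean at least $4c_1\sqrt M$ for some $c_1=c_1(s)\in(0,1)$. It therefore exceeds $2c_1\sqrt M$ with probability at least $1-e^{-2c_1^2M}$. Take a union bound over a $(c_1/3)$-net of size $(9/c_1)^k$, and use $\|Z\|\le3\sqrt M$. For small $c_0$, this gives $\|(Wv)_-\|\ge c_1\sqrt M\|v\|$ for all $v$. Hence, for $\beta\ge0$,
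\[
\|\beta-Wv\|\ge\max\{c_1\sqrt M\|v\|,\ \|\beta\|-C\sqrt M\|v\|\}\ge c\|\beta\|.\qedhere
\]
\end{proof}

\begin{lemma}[Duality]\label{lem:dual}
If $\|A^\top\beta\|\ge h\|\beta\|$ for all $\beta\ge0$, where $h>0$, then for every $r$ there is $x$ with $Ax\ge r$ and $\|x\|\le\|r\|/h$.
\end{lemma}

\begin{proof}
Let $\beta$ range over the simplex. By the minimax theorem,
\[
\max_{\|x\|\le\|r\|/h}\ \min_\beta\beta^\top(Ax-r)=\min_\beta\big(\|r\|\|A^\top\beta\|/h-\beta^\top r\big)\ge0.\qedhere
\]
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $r_i=(1-Y_iX_i^\top w_0)_+$, and call $u$ \emph{feasible} if $(\bX u)_i\ge r_i$ for all $i\le n$. We return $w_0+u$ for a feasible $u$. Let $k=\lfloor c_0M\rfloor$, and let $C_1$ be a large constant chosen below. It suffices to show $\|u\|_\Sigma^2\lesssim\|r\|^2/D(k)$. None of the events below depends on $r$.

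\paragraph{Case 1: $D(k)\le C_1M$.} Let $E$ be the span of the first $k'=\min\{d,\lfloor0.9M\rfloor\}\ge0.8n$ coordinate vectors. The algorithm minimises $\|\bX u\|^2$ over feasible $u\in E$.

The space $E\cap\mu^\perp$ has dimension at least $k'-1$. In a $\Sigma$-orthonormal basis of it, the first $n$ rows of $\bX$ form a standard Gaussian matrix $A$. The restricted form of \eqref{eq:gordon} gives, for all $\beta\ge0$,
\[
\|A^\top\beta\|\ge\big(\sqrt{k'-2}-\sqrt{n/2}-0.1\sqrt{k'}\big)\|\beta\|\ge c\sqrt{k'}\|\beta\|.
\]
By Lemma~\ref{lem:dual}, some feasible $u_0\in E$ has $\|u_0\|_\Sigma^2\lesssim\|r\|^2/k'$. By Lemma~\ref{lem:shift}(i), $\|\bX u\|\asymp\sqrt M\|u\|_\Sigma$ on $E$, so the minimiser satisfies the same bound. Finally, $k'\gtrsim\min\{d,C_1M\}\ge D(k)$.

\paragraph{Case 2: $D(k)>C_1M$.} Here $k<d$. Write $S_j=S_j(k)$, $\Lambda=\sum_{i>k}\lambda_i$ and $\mathbf K=\bX\bX^\top$. The algorithm takes $u=\bX^\top a$, where $a$ minimises
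\[
\mathcal J(a)=M^{-1}\|(\mathbf K-\Lambda I)a\|^2+S_2\|a\|^2
\]
subject to feasibility of $u$.

For the analysis, take $\Sigma$ diagonal and write $\bX=W\Sigma^{1/2}$, where $W=\chi\nu^\top+Z$ and $\|\nu\|=s$. Subscripts $\mathrm h$ and $\mathrm t$ denote the first $k$ and the remaining coordinates, so that $\mathbf K=\mathbf K_{\mathrm h}+\mathbf K_{\mathrm t}$. Let $\Delta=\sqrt{MS_2}$. Then $\Delta\le S_1/\sqrt{C_1}$. Since $S_2\ge k\lambda_k^2$, we also have $M\lambda_k\lesssim\Delta$ and $\Lambda=S_1-k\lambda_k\ge S_1-\Delta$.

The terms of $\mathbf K_{\mathrm t}$ that involve $\nu$ have norm at most $2\sqrt M\|Z_{\mathrm t}\Sigma_{\mathrm t}\nu_{\mathrm t}\|+M\lambda_ks^2\lesssim M\lambda_k$. So \eqref{eq:gordon} and \eqref{eq:bernstein} give, with probability at least $1-Ce^{-cM}$,
\begin{equation}\label{eq:tail}
\|\mathbf K_{\mathrm t}-\Lambda I\|\le C\Delta,\qquad\|\Sigma_{\mathrm t}W_{\mathrm t}^\top\|\le C\sqrt{S_2}.
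\end{equation}
Apply Lemma~\ref{lem:shift}(i) to $W_{\mathrm h}$, and recall that $\mathbf K_{\mathrm h}=W_{\mathrm h}\Sigma_{\mathrm h}W_{\mathrm h}^\top$. For every $a$,
\[
\|\bX^\top a\|_\Sigma^2=\|\Sigma_{\mathrm h}W_{\mathrm h}^\top a\|^2+\|\Sigma_{\mathrm t}W_{\mathrm t}^\top a\|^2\lesssim M^{-1}\|\mathbf K_{\mathrm h}a\|^2+S_2\|a\|^2\lesssim\mathcal J(a).
\]

It remains to exhibit a feasible point with small $\mathcal J$. Let $\Pi$ project onto the orthogonal complement of the column space of $W_{\mathrm h}$. By Lemma~\ref{lem:shift}(ii) and \eqref{eq:tail}, for all $\beta\ge0$,
\[
\|\Pi\mathbf K\beta\|=\|\Pi\mathbf K_{\mathrm t}\beta\|\ge(c\Lambda-C\Delta)\|\beta\|\ge\tfrac c2S_1\|\beta\|,
\]
provided $C_1$ is large. Lemma~\ref{lem:dual}, applied to the first $n$ rows of $\mathbf K\Pi$, gives $a=\Pi a$ with $\bX^\top a$ feasible and $\|a\|\lesssim\|r\|/S_1$. As $\mathbf K_{\mathrm h}a=0$, \eqref{eq:tail} yields $\mathcal J(a)\lesssim S_2\|a\|^2\lesssim\|r\|^2/D(k)$.
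\end{proof}

\section{Proof of the Statistical Lower Bound}\label{app:lower}

\begin{lemma}[Fitted values in the span of the data]\label{lem:span}
Let $F$ be a fixed subspace of dimension at most $3$ containing $\mu$. With probability at least $1-Ce^{-cn}$, every $u\in F+\operatorname{span}(X_1,\dots,X_M)$ with $u^\top\mu=0$ satisfies
\[
\sum_{i\le n}(X_i^\top u)^2\le C\,D(2M)\,\|u\|_\Sigma^2 .
\]
The constants are universal.
\end{lemma}

\begin{proof}
Put $v=\Sigma^{1/2}u$, so that $\bX u=Zv$. If $d\le2M$, then $D(2M)=d$, and the first $n$ rows of $Z$ have norm at most $3\sqrt d$. Suppose now that $d>k:=2M$, take $\Sigma$ diagonal, and write $S_j=S_j(k)$. By \eqref{eq:design}, $v=\Sigma Z^\top a+f$ for some $a\in\R^M$ and $f\in\Sigma^{1/2}F$.

We first bound $a$. Let $\bar\Sigma$ have diagonal entries $\min\{\lambda_i,\lambda_k\}$, and let $\bar P$ project onto the orthogonal complement of $\bar\Sigma\Sigma^{-1/2}F$. Then $\|\bar P\bar\Sigma\|\le\lambda_k$ and $\|\bar P\bar\Sigma\|_F^2\ge S_2-3\lambda_k^2$. Since $\bar\Sigma\Sigma^{-1}$ is a contraction and $S_2\ge2M\lambda_k^2$, \eqref{eq:gordon} gives
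\[
\|v\|\ge\|\bar P\bar\Sigma\Sigma^{-1}v\|=\|\bar P\bar\Sigma Z^\top a\|\ge\Big(\sqrt{S_2-4\lambda_k^2}-1.1\lambda_k\sqrt M\Big)\|a\|\ge0.1\sqrt{S_2}\,\|a\|.
\]

Next, let $P$ project onto the sum of $\Sigma^{1/2}F$ and the span of the first $k$ coordinate vectors. Let $\Sigma_{\mathrm t}$ be $\Sigma$ with its first $k$ entries set to zero. Then $(I-P)v=(I-P)\Sigma_{\mathrm t}Z^\top a$, so
\[
Zv=ZPv+Z\Sigma_{\mathrm t}Z^\top a-ZP\Sigma_{\mathrm t}Z^\top a .
\]
By \eqref{eq:gordon}, $\|ZP\|\lesssim\sqrt M$, $\|Z\Sigma_{\mathrm t}Z^\top\|\lesssim S_1$ and $\|\Sigma_{\mathrm t}Z^\top\|\lesssim\sqrt{S_2}$. Therefore
\[
\|Zv\|\lesssim\big(\sqrt M+S_1/\sqrt{S_2}\big)\|v\|\lesssim\sqrt{D(k)}\,\|v\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Remark~\ref{rem:approx}]
\textbf{Step 1: Reduction to the span.} Draw the $X_i$ from $(\mu,\Sigma)$ and give the learner $OX_i$. The margins and risk of $\hat w$ on the rotated instance equal those of $w=O^\top\hat w$ on the original instance, and the $z_i$ are unchanged.

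Let $E=\operatorname{span}(\mu,w^*,X_1,\dots,X_M)$. Condition on the sample, the learner's randomness and the restriction of $O$ to $E$. This fixes $\hat w$, and $O^\top$ is a uniformly random isometry from $(OE)^\perp$ onto $E^\perp$. So the component of $w$ in $E^\perp$, if nonzero, has a uniform direction. The projection onto $E^\perp$ of an independent $g\sim\mathcal N(0,I_d)$ has the same law of direction. Without changing the joint law of $w$ and the sample, we may thus assume $w\in E+\R g$. Condition on $g$ and apply Lemma~\ref{lem:span} with $F=\operatorname{span}(\mu,w^*,g)$.

\textbf{Step 2: The angle.} If $w^\top\mu\le0$, then $\ee(w)\ge1/2$ and \eqref{eq:lower} holds. Otherwise rescale so that $w=w^*/s+u$ with $u^\top\mu=0$. Then $u\in E+\R g$ and $\tan\theta(w)=\|u\|_\Sigma$. Interpolation means $z_i+Y_iX_i^\top u>0$, so $|X_i^\top u|\ge(z_i)_-$. The lemma gives $\tan^2\theta(w)\ge cH/D(2M)$, and \eqref{eq:risk} gives \eqref{eq:lower}.

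If $s\asymp1$, then $\mathbb P(z_i\le-1)\ge\Phi(-s-1)$, so $H\gtrsim n$ by Hoeffding's inequality. As $D(2M)\ge n$, the second claim follows.

\textbf{Step 3: Approximate interpolation.} We have $\mathbb P(z_i<0)=\ee(w^*)$, and the density of $z_i$ is at most $0.4$. With probability at least $1-e^{-c\eps^2n}$, at least $n(\ee(w^*)-\eps/2)$ indices therefore have $z_i<-\eps/2$. At least $\eps n/2$ of them are classified correctly. Summing over these in Step 2 replaces $H$ by $\eps^3n/8$.
\end{proof}

\section{Proof of the Matching Rates}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The class is invariant under the rotations in Theorem~\ref{thm:lower}, so averaging over $O$ proves (i).

For (ii), apply Theorem~\ref{thm:upper} to $w_0=w_\tau$. If the program is infeasible, return any interpolator; one exists almost surely because $d\ge n$. Since $\|w_\tau\|\le4B+1$ and $\E\|X\|^2\le B(1+s^2)$, the sum in Theorem~\ref{thm:upper} is $O_P(n)$. Now use \eqref{eq:risk}, \eqref{eq:gd} and $1-\cos\theta(w)\le2\|w-\rho^*w^*\|_\Sigma^2/(\rho^*s)^2$.

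For (iii), let $B/\eta_0<k\le d$, so that $\lambda_k\le B/k<\eta_0$. Letting $\eta\downarrow\lambda_k$ in \eqref{eq:fcd} gives $\sum_{i\ge k}\lambda_i\le Kk\lambda_k$. Hence $S_1(k)\le(1+K)k\lambda_k$ and $k\le D(k)\le(1+K)^2k$. Together with $D(x)=d$ for $x\ge d$, this proves the first claim. The others follow from (i) and (ii).
\end{proof}

\section{Proof of the Exact Minimax Risk}\label{app:exact}

In this section, $\langle x,y\rangle=x^\top y/M$ and $|x|=\|x\|/\sqrt M$ for vectors of fitted values and for their coefficients in an orthonormal basis. ``With high probability'' means with probability tending to one.

\subsection{Setup via Gram--Schmidt}\label{app:setup}

Both halves of the proof use the matrix $W=s\chi e_1^\top+Z$ with $M$ rows and at least $M$ columns. Its first column $z$ has independent entries with the law of the Bayes margins, so $|z|^2\to1+s^2$.

Let $q_1,\dots,q_M$ be the Gram--Schmidt vectors of its first $M$ columns, and put $Q=[q_1,\dots,q_M]$ and $R=Q^\top W$. Write $M_j=M-j+1$. By rotational invariance, given $z$, the vectors $q_2,\dots,q_M$ form a Haar basis of $z^\perp$ that is independent of $R$. The matrix $R$ is upper triangular with independent entries. We have $R_{11}=\|z\|$, the variable $R_{jj}^2$ is chi-squared with $M_j$ degrees of freedom for $j\ge2$, and $R_{jl}\sim\mathcal N(0,1)$ for $l>j$.

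Fix a small $\eps>0$, and set
\[
k=\lfloor(1-\eps)M\rfloor,\qquad L=\lceil\log^2M\rceil,\qquad g_j=\frac{M_jM_{j-1}}{M^2},\qquad J(c)=\frac1M\sum_{j=2}^k\frac{c_j^2}{g_j}.
\]
Then $\eps^2\le g_j\le1$ for $2\le j\le k$, and $g_j\le2\eps^2$ for $j>k$. The empirical law of the $g_j$ converges to that of $\mathsf U^2$, where $\mathsf U$ is uniform on $[0,1]$. Call the entry $R_{jl}$ \emph{distant} if $l\ge j+L$.

\subsection{The Cost of Fitted Values}

\begin{lemma}\label{lem:cost}
Let $v$ be a random vector and $c=Rv$. Suppose that the distant entries in the first $k$ rows of $R$ are independent of $(z,c_{\le k},v_{>k})$, up to an error $o(1)$ in total variation. Then
\[
\|v_{\ge2}\|^2=J(c)+\frac M{M_k}\|v_{>k}\|^2+o_P(\|v\|^2),\qquad v_1=\frac{c_1}{\|z\|}+o_P(\|v\|).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Resampling the band.} Form $\tilde R$ from the first $k$ rows of $R$ as follows. Replace $R_{jj}$ by $\sqrt{M_j}$ for $j\ge2$, and replace each non-distant entry above the diagonal by a fresh standard Gaussian. The change is supported on $L$ diagonals, and its largest entry is $O_P(\sqrt{\log M})$. So its spectral norm is $o_P(\sqrt M)$.

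The leading $k\times k$ block of $R$ has the singular values of the first $k$ columns of $W$. By Lemma~\ref{lem:shift}(i), the inverse of the corresponding block of $\tilde R$ has norm $O_P(M^{-1/2})$. Define $\tilde v$ by $\tilde v_{>k}=v_{>k}$ and $\tilde R\tilde v=c_{\le k}$. Then $\|\tilde v-v\|=o_P(\|v\|)$, so it suffices to prove the claim for $\tilde v$. This vector is a function of $\tilde R$, $c_{\le k}$ and $v_{>k}$. We may therefore assume exact independence and condition on $(z,c_{\le k},v_{>k})$.

\textbf{Step 2: Back substitution.} Let $N_j=\|\tilde v_{\ge j}\|^2$, and reveal the rows of $\tilde R$ in the order $k,k-1,\dots,1$. Then $\sum_{l>j}\tilde R_{jl}\tilde v_l=\sqrt{N_{j+1}}\,\zeta_j$, where $\zeta_j$ is standard Gaussian given the rows already revealed. For $j\ge2$,
\[
N_j=N_{j+1}+\frac{(c_j-\sqrt{N_{j+1}}\,\zeta_j)^2}{M_j}.
\]
Since $M_{j-1}=M_j+1$, this is equivalent to
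\[
\frac{N_j}{M_{j-1}}-\frac{N_{j+1}}{M_j}=\frac{c_j^2+\Delta_j}{M_jM_{j-1}},\qquad
\Delta_j=N_{j+1}(\zeta_j^2-1)-2c_j\sqrt{N_{j+1}}\,\zeta_j .
\]
Summing over $2\le j\le k$ gives
\[
N_2=\bar N+M\sum_{j=2}^k\frac{\Delta_j}{M_jM_{j-1}},\qquad\bar N=J(c)+\frac M{M_k}\|v_{>k}\|^2 .
\]
The second term is a martingale, so $\E N_2=\bar N$ and $N_2=O_P(\bar N)$. Using $N_{j+1}\le N_2$ and $\sum_{j=2}^kc_j^2\le M\bar N$, its conditional variances sum to at most
\[
M^2(\eps M)^{-4}\big(2MN_2^2+4M\bar NN_2\big)=O_P(\bar N^2/M).
\]
Stop the martingale before this sum exceeds $\bar N^2/\sqrt M$ and apply Chebyshev's inequality. This gives $N_2=(1+o_P(1))\bar N$. Finally, $\tilde v_1=(c_1-\sqrt{N_2}\,\zeta_1)/\|z\|$ and $\|z\|\asymp\sqrt M$.
\end{proof}

\subsection{The Value of the Quadratic Program}

The next lemma constructs an approximate primal--dual pair.

\begin{lemma}\label{lem:qp}
Let $G=\sum_{j\ge2}\bar g_jq_jq_j^\top$, where the $\bar g_j\in[0,1]$ are deterministic and their empirical law converges to that of $\mathsf U^2$. There is $C=C(s,p,\alpha)$ such that, for every $\delta>0$, with high probability some $\beta\ge0$ supported on $\{1,\dots,n\}$ satisfies
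\[
|\beta|\le C,\qquad -\langle\beta,z\rangle\in[T-\delta,T+\delta],\qquad\langle\beta,G\beta\rangle\in[T-\delta,T+\delta],\qquad\frac1M\sum_{i\le n}\big((z+G\beta)_i\big)_-^2\le\delta^2 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Scalar identities.} Let $\mathsf Z$ have the law of $z_1$, let $\mathsf I\sim\mathrm{Bernoulli}(\alpha)$ and $\mathsf X\sim\mathcal N(0,\sigma^2)$, all independent. Put
\[
F(x)=\mathsf I\,(x-\mathsf Z)_+,\qquad f(x)=F(x)-\gamma x+\xi\mathsf Z .
\]
Gaussian integration gives $\E F'(\mathsf X)=\gamma$ and $\E[\mathsf ZF(\mathsf X)]=-(1+s^2)\xi$. Hence
\[
\E f'(\mathsf X)=0,\qquad\E[\mathsf Zf(\mathsf X)]=0,\qquad\E f'(\mathsf X)^2=\gamma(1-\gamma).
\]
By Stein's lemma, $\E F^2=\E[F\cdot(\mathsf X-\mathsf Z)]=\gamma\sigma^2+(1+s^2)\xi$. So, by \eqref{eq:fixed},
\[
\E f(\mathsf X)^2=\gamma(1-\gamma)\sigma^2+(1+s^2)\xi(1-\xi)=\frac{\sigma^2}{\omega},\qquad\omega:=\frac{V}{\gamma^2(1-\gamma)^2}.
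\]
Define
\[
\psi(g)=\frac{\gamma-g/(g+\kappa)}{\gamma(1-\gamma)},\qquad\varrho=\frac{\kappa\gamma}{1-\gamma}.
\]
Then $\E\psi(\mathsf U^2)=0$, $\E\psi(\mathsf U^2)^2=\omega$, and
\begin{equation}\label{eq:psi}
(1-\gamma+\gamma g/\varrho)\,\psi(g)=1-g/\varrho .
\end{equation}

\textbf{Step 2: An iteration.} Apply $F$ and $f$ to vectors entrywise, with $(\mathsf Z,\mathsf I)$ replaced by $(z_i,\mathbf 1\{i\le n\})$. Let $Q_\perp=[q_2,\dots,q_M]$, and let $\psi$ also denote the diagonal matrix with entries $\psi(\bar g_j)$. Starting from an independent $x^0\sim\mathcal N(0,\sigma^2I)$, set
\[
f^t=f(x^t),\qquad h^t=Q_\perp^\top f^t,\qquad x^{t+1}=Q_\perp\psi h^t .
\]
We claim that, for each fixed $t$, the following empirical laws of coordinates converge in probability in the $2$-Wasserstein distance:
\[
(z_i,\mathbf 1\{i\le n\},x_i^0,\dots,x_i^t)\to(\mathsf Z,\mathsf I,\mathsf X_0,\dots,\mathsf X_t),\qquad
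(\bar g_j,h_j^0,\dots,h_j^t)\to(\mathsf U^2,\mathsf H_0,\dots,\mathsf H_t).
\]
Here $(\mathsf X_r)$ and $(\mathsf H_r)$ are nondegenerate centred Gaussian vectors, independent of $(\mathsf Z,\mathsf I)$ and of $\mathsf U$ respectively. The variable $\mathsf X_0$ is independent of the later ones, and
\[
\E\mathsf X_{r+1}\mathsf X_{t+1}=\omega\,\E\mathsf H_r\mathsf H_t=\omega\,\E f(\mathsf X_r)f(\mathsf X_t).
\]

This is the state evolution of \cite{rangan,takeuchi}, and we recall the induction. Given the vectors computed before $h^t$, the map $Q_\perp$ is a Haar isometry onto $z^\perp$ subject to $2t$ constraints. For $r<t$, it sends $h^r$ to the projection of $f^r$ onto $z^\perp$, and $\psi h^r$ to $x^{r+1}$.

By Step 1 and Stein's lemma, each $f^r$ with $r\le t$ is asymptotically orthogonal to $z,x^1,\dots,x^t$. The limiting Gram matrix of $f^0,\dots,f^t$ is nonsingular, because $(\mathsf X_r)$ has a density and $f$ is not constant in $x$. Decompose $f^t$ along $z$, the constrained vectors and their orthogonal complement. The coefficients on $z$ and the $x^r$ vanish in the limit. The remainder is mapped by $Q_\perp^\top$ to a uniform direction in a subspace of bounded codimension. So, up to $o_P(1)$ in $|\cdot|$, the vector $h^t$ is a deterministic combination of $h^0,\dots,h^{t-1}$ plus an independent Gaussian vector.

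Next, $\E\psi(\mathsf U^2)=0$ makes each $\psi h^r$ with $r\le t$ asymptotically orthogonal to $h^0,\dots,h^t$. The same argument shows that $x^{t+1}$ is a deterministic combination of $x^1,\dots,x^t$ plus an independent Gaussian vector, up to $o_P(1)$. The covariances follow because $Q_\perp$ is an isometry. This proves the claim.

\textbf{Step 3: Convergence.} By Step 1, every $\mathsf X_t$ has variance $\sigma^2$. Expand $f$ in Hermite polynomials given $(\mathsf Z,\mathsf I)$, and use $1-\rho^j\le j(1-\rho)$ for $\rho\in[-1,1]$. This gives
\[
\E(\mathsf X_{t+2}-\mathsf X_{t+1})^2=\omega\,\E\big(f(\mathsf X_{t+1})-f(\mathsf X_t)\big)^2\le\frac{V}{\gamma(1-\gamma)}\,\E(\mathsf X_{t+1}-\mathsf X_t)^2 .
\]
As $V<\gamma(1-\gamma)$, the limit of $|x^{t+1}-x^t|$ can be made as small as we wish by fixing a large $t\ge1$.

\textbf{Step 4: The certificate.} Write $x=x^t$ and $F=F(x)$, and let $\approx$ denote an error that is $O(|x^{t+1}-x^t|)+o_P(1)$. Since $\langle f^t,z\rangle\to0$, identity \eqref{eq:psi} gives
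\[
\big((1-\gamma)I+\gamma G/\varrho\big)x\approx(I-G/\varrho)f^t .
\]
Substitute $f^t=F-\gamma x+\xi z$ and use $Gz=0$ to obtain $GF/\varrho\approx F+\xi z-x$. Set $\beta=F/(\varrho(1-\xi))$. Then
\[
z+G\beta\approx\frac{F-(x-z)}{1-\xi}.
\]
On the first $n$ coordinates, the right side equals $(z-x)_+/(1-\xi)$. This is nonnegative and vanishes on the support of $\beta$. The last inequality of the lemma follows, and so does $\langle\beta,G\beta\rangle\approx-\langle\beta,z\rangle$. Finally,
\[
-\langle\beta,z\rangle\to\frac{(1+s^2)\xi}{\varrho(1-\xi)}=T,
\]
and $|\beta|$ converges to a constant that does not depend on $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(i)}

\paragraph{The learner:} Let $k_0=\lceil\sqrt M\rceil$. Draw a standard Gaussian matrix $A\in\R^{d\times k}$, and let $Q'=[q_1',\dots,q_k']$ consist of the Gram--Schmidt vectors of $\bX A$. Among vectors $c$ supported on $\{k_0+1,\dots,k\}$, solve
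\begin{equation}\label{eq:program}
\text{minimise }J(c)\quad\text{subject to}\quad(\bX w_\tau+Q'c)_i\ge1/n\quad\text{for }i\le n.
\end{equation}
Return $w_\tau+u$, where $u$ is the vector in the column space of $A$ with $\bX u=Q'c$. If \eqref{eq:program} is infeasible, return any interpolator. In the analysis we divide $w_\tau$, $c$, $u$ and the threshold $1/n$ by $\rho^*s$, and call the rescaled solution $c'$.

\paragraph{Step 1: Comparison with $W$.} Let $A_0$ consist of the first $k_0$ columns of $A$, and put $\bar w=A_0A_0^\top w^*/k_0$. Then
\[
\E\|\bar w-w^*\|_\Sigma^2=(\|w^*\|^2\tr\Sigma+s^2)/k_0\to0 .
\]
Choose $\Sigma$-orthonormal vectors $u_1,\dots,u_k$ such that $u_1=\bar w/\|\bar w\|_\Sigma$ and, for each $j\ge k_0$, the first $j$ of them span the first $j$ columns of $A$. With suitable signs, $W'=\bX[u_1,\dots,u_k]$ has Gram--Schmidt vectors $q_j'$ for $j>k_0$. Only these enter \eqref{eq:program}, so we may take $Q'$ to be the Gram--Schmidt matrix of $W'$.

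Given $A$, we have $W'=\chi\nu^\top+Z'$ with $Z'$ standard Gaussian and $\nu_j=u_j^\top\Sigma w^*$. Here $\|\nu\|\le s$ and $\nu_1\to s$, so $\|\nu-se_1\|=o_P(1)$. Let the first $k$ columns of $W$ be $W_{\le k}=s\chi e_1^\top+Z'$, and complete $W$ with independent Gaussian columns. Then $\|W'-W_{\le k}\|_F=o_P(\sqrt M)$.

By Lemma~\ref{lem:shift}(i), all matrices on the segment between $W_{\le k}$ and $W'$ have singular values of order $\sqrt M$. Along this segment, the derivatives of the thin QR factors satisfy $\dot WR^{-1}=\dot Q+Q\dot RR^{-1}$. Since $Q^\top\dot Q$ is skew-symmetric and $\dot RR^{-1}$ is upper triangular, $\|\dot Q\|_F\le\sqrt2\|\dot W\|_F\|R^{-1}\|$. Hence $\|Q'-Q_{\le k}\|=o_P(1)$.

Moreover, $\E\|\bX^\top\bX/M-\E XX^\top\|_F^2\le\E\|X\|^4/M\to0$. With \eqref{eq:gd}, this shows that the rescaled $\bX w_\tau$ is within $o_P(1)$ of $\bX w^*/s$ in $|\cdot|$. It is therefore within $o_P(1)$ of $\bX u_1$, and of $z$. So \eqref{eq:program} is an $o_P(1)$ perturbation of the program, over the same vectors $c$,
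\begin{equation}\label{eq:ideal}
\text{minimise }J(c)\quad\text{subject to}\quad(z+Qc)_i\ge0\quad\text{for }i\le n.
\end{equation}

\paragraph{Step 2: Small violations can be repaired.} The orthogonal complement of $q_{k_0+1},\dots,q_k$ is spanned by $z$ and a uniformly random subspace of $z^\perp$. It has the law of the span of the first $M-k+k_0\le2\eps M$ columns of $W$. For small $\eps$, Lemma~\ref{lem:shift}(ii) therefore gives
\[
\sum_{k_0<j\le k}(q_j^\top\beta)^2\gtrsim\|\beta\|^2\qquad\text{for all }\beta\ge0,
\]
with a constant that does not depend on $\eps$. By Step 1, the same holds for $Q'$. By Lemma~\ref{lem:dual}, in either program a vector that violates the constraints by $\delta$ in $|\cdot|$ is within $C\delta$ of a feasible vector. The change in $\sqrt J$ is at most $C\delta/\eps$.

\paragraph{Step 3: The value and the solution.} Apply Lemma~\ref{lem:qp} with $\bar g_j=g_j\mathbf 1\{j>k_0\}$ and $\delta=\eps^2$. Put $c_j=g_jq_j^\top\beta$ for $k_0<j\le k$. Then $J(c)\le\langle\beta,G\beta\rangle\le T+\eps^2$ and $|Qc-G\beta|\le2\eps^2|\beta|$. By Step 2, \eqref{eq:ideal} is feasible with value at most $T+C\eps$.

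Now let $c$ be its minimiser. Repairing the solution of each program for the other shows that \eqref{eq:program} is feasible and that the two values differ by $o_P(1)$. So $c'$ is within $o_P(1)$ of a vector $c''$ that is feasible for \eqref{eq:ideal} and has $J(c'')\le J(c)+o_P(1)$. Optimality of $c$ over a convex set gives $|c''-c|^2\le J(c''-c)\le J(c'')-J(c)$. Hence $|c'-c|=o_P(1)$.

\paragraph{Step 4: The risk.} Let $v$, supported on the first $k$ coordinates, solve $Wv=Qc$. By Steps 1 and 3, the coordinates of $u$ in the basis $u_1,\dots,u_k$ are $v+o_P(1)$. The vector $c$ is a function of $z$ and $Q$, so Lemma~\ref{lem:cost} applies. It gives $v_1=o_P(1)$ and $\|v\|^2\le T+C\eps+o_P(1)$.

Both $u_1$ and the rescaled $w_\tau$ are within $o_P(1)$ of $w^*/s$ in $\|\cdot\|_\Sigma$. Hence $\cos\theta(\hat w)\ge(1+T+C\eps)^{-1/2}-o_P(1)$. Choosing $\eps$ small and using \eqref{eq:risk} completes the proof. \qed

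\subsection{Proof of Theorem~\ref{thm:exact}(ii)}

\paragraph{Step 1: The prior.} Let $\lambda_l^0=e^{-b(l-1)}$ and $j_l=\min\{(l-L)_+,M\}$. Let $\Theta\in\R^{d\times d}$ have independent entries $\Theta_{jl}\sim\mathcal N(0,(Ml)^{-4})$ for $j\le j_l$, and zeros elsewhere. Set
\[
U=\operatorname{diag}(\lambda^0)^{1/2}(I-\Theta)^{-1},\qquad\Sigma=U^\top U,\qquad\mu=sU^\top e_1 .
\]
The matrix $U$ is upper triangular with $U_{11}=1$, so $w^*=se_1$ and $\|w^*\|_\Sigma=s$. Since $\E\|\Theta\|_F^2\le2M^{-3}$, with high probability $\|\Theta\|\le1/M$. On this event, $\lambda_l=(1+O(1/M))\lambda_l^0$ for all $l$. The prior in the theorem is this law conditioned on $\|\Theta\|\le1/M$. Conditioning changes probabilities by $o(1)$, so we work without it.

We have $\bX=WU$, with $W$ as in Appendix~\ref{app:setup} and independent of $\Theta$. Column by column,
\begin{equation}\label{eq:columns}
\bX_l=\sum_{j\le j_l}\Theta_{jl}\bX_j+\sqrt{\lambda_l^0}\,W_l .
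\end{equation}
Thus $\bX$ and $W$ have the same first column and the same Gram--Schmidt vectors. The non-distant entries of $R$ are those with $j>j_l$, and they are functions of $\bX$, namely $R_{jl}=q_j^\top\bX_l/\sqrt{\lambda^0_l}$.

\paragraph{Step 2: The distant entries are hidden.} Condition on all labels. Let $\mathcal H$ be the array of distant entries, and let $P_l$ project onto the span of $q_1,\dots,q_{j_l}$. Draw $\mathcal H$ first and then generate the columns in order. By \eqref{eq:columns}, given $\mathcal H$ and the earlier columns of $\bX$, the column $\bX_l$ for $l>L$ is Gaussian with
\[
\text{mean}\quad\sqrt{\lambda_l^0}\sum_{j\le j_l}R_{jl}q_j,\qquad
\text{covariance}\quad(Ml)^{-4}\bX_{\le j_l}\bX_{\le j_l}^\top+\lambda_l^0(I-P_l).
\]
Let $\bX^\circ$ be generated by the same rule with all these means set to zero. Its law does not depend on $\mathcal H$. Let $\delta_l$ be the total variation distance between the two transitions at step $l$, evaluated along $\bX$. It is at most the Mahalanobis norm of the mean, so
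\[
\delta_l\le\frac{(Ml)^2\sqrt{\lambda_l^0}\,\|W_l\|}{s_{\min}(\bX_{\le j_l})}.
\]

Each of the first $M$ columns of $W$ is within distance $t$ of the span of the other $M-1$ with probability at most $t$. Taking $t=M^{-3/2}$ gives $s_{\min}(W_{\le M})\ge M^{-2}$ with high probability. With $\|\Theta\|\le1$, this yields $s_{\min}(\bX_{\le j})\ge\frac12M^{-2}\sqrt{\lambda_j^0}$ for all $j\le M$. Hence, with high probability,
\[
\sum_{l>L}\delta_l\le2M^4\sum_{l>L}l^2\|W_l\|\,e^{-b\max\{L,\,l-M\}/2}.
\]
The expectation of the right side is at most $M^{O(1)}e^{-bL/2}\to0$, uniformly in $d$.

Couple the two processes optimally, one column at a time, for as long as they agree. For every $\eta>0$, they separate with probability at most $\eta+\mathbb P(\sum_l\delta_l>\eta)$. So the observations and $\mathcal H$ are independent up to $o(1)$ in total variation.

\paragraph{Step 3: Consequences for the learner.} Condition on the learner's randomness. Put $v=U\hat w$ and $c=Q^\top\bX\hat w=Rv$. Then $\cos\theta(\hat w)=v_1/\|v\|$.

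The vector $c$ is a function of the observations. So is $v_l=\sqrt{\lambda_l^0}\,\hat w_l$ for $l>M$, because these rows of $\Theta$ vanish. By back substitution, $v_{>k}$ is a function of the observations and the distant entries in rows $k+1,\dots,M$. By Step 2, Lemma~\ref{lem:cost} applies and gives
\begin{equation}\label{eq:cons1}
\sqrt{J(c)}\le\|v_{\ge2}\|+o_P(\|v\|),\qquad c_1q_1=\big(v_1+o_P(\|v\|)\big)z .
\end{equation}

It remains to bound $c_{>k}$. In rows $k+1,\dots,M$ of $R$, the block with columns $k+1,\dots,M+L$ has the norm of a standard Gaussian matrix with $M-k$ rows and at most $M-k+L$ columns. This is at most $(2+o_P(1))\sqrt{\eps M}$. All later entries of these rows are distant, so by Step 2 we may treat them as independent of $v_{>M+L}$. They contribute at most $(1+o_P(1))\sqrt{\eps M}\|v\|$. Thus, with high probability,
\begin{equation}\label{eq:cons2}
|c_{>k}|\le4\sqrt\eps\,\|v\|.
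\end{equation}

\paragraph{Step 4: Conclusion.} Take $\beta$ from Lemma~\ref{lem:qp} with $\bar g_j=g_j$ and $\delta=\eps$. Interpolation gives $0\le\langle\beta,\bX\hat w\rangle=\sum_jc_j\langle\beta,q_j\rangle$. Split the sum into $j=1$, $2\le j\le k$ and $j>k$, and apply Cauchy--Schwarz to the last two parts:
\[
0\le c_1\langle\beta,q_1\rangle+\sqrt{\langle\beta,G\beta\rangle}\sqrt{J(c)}+|\beta|\,|c_{>k}|.
\]
Insert \eqref{eq:cons1} and \eqref{eq:cons2}, and divide by $\|v\|$. With $\theta=\theta(\hat w)$, this gives
\[
T\cos\theta\le\sqrt T\sin\theta+C\sqrt\eps+o_P(1).
\]
Let $\theta_\sharp=\arctan\sqrt T$. Then $\sqrt T\cos\theta-\sin\theta=\sqrt{1+T}\,\sin(\theta_\sharp-\theta)$. The prior does not depend on $\eps$, which is arbitrary, so $\theta\ge\theta_\sharp-o_P(1)$. By \eqref{eq:risk} and \eqref{eq:T}, $\ee(\hat w)\ge\ee_\sharp-o_P(1)$. \qed

\end{document}
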